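# Ranking hyperpaths by reoptimization: a dichotomy for semialgebraic weighting functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nielsen, Pretolani and Andersen showed that, for the value and the distance weighting function, reoptimization finds the $K$ shortest hyperpaths in an acyclic hypergraph with $n$ nodes and size $\kappa$ in $O(\kappa K)$ time. This saves a factor $n$. We ask which additive weighting functions allow such a saving. We give the answer for real hyperarc weights and for any finite family of continuous, nondecreasing, semialgebraic functions used to combine the weights in a tail. If all the functions are affine, or all are minima of functions of one variable, then $O(\kappa K)$ time suffices. If all are maxima of functions of one variable, then $O(\kappa K\log n)$ expected time suffices. For every other family, the second shortest hyperpath already requires $\Omega(n^2)$ steps on hypergraphs of size $O(n)$, and this is tight.

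The lower bound rests on no conjecture. It holds for computation trees with unit-cost semialgebraic operations on real numbers, with or without error-free randomization. In particular, it applies when value and distance hyperarcs occur in the same hypergraph, even with nonnegative weights.

*Keywords:* Directed hypergraphs, $K$ shortest hyperpaths, Reoptimization, Algebraic computation trees.

## 1 Introduction

Directed hypergraphs describe decision problems in which one choice leads to several subproblems at once. Examples are assembly planning (Gallo and Scutellà [7]) and finite-horizon Markov decision processes (Nielsen and Kristensen [14]). For the basic theory see Gallo, Longo, Pallottino, and Nguyen [6].

In the *additive weighting functions* of [6], the weight of a node is the weight of its entering hyperarc plus a nondecreasing function of the weights in the tail. We call the latter a *tail function*. Weighted sums give the *value* function and maxima give the *distance* function. Other tail functions arise when durations depend on starting times, or when expectations are replaced by risk measures, as in Ruszczyński [16]. In an acyclic hypergraph one pass finds a shortest hyperpath for all of them. For general hypergraphs, weighting functions have been classified by Ausiello, Italiano, Laura, Nanni, and Sarracco [1].

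Nielsen, Andersen, and Pretolani [13] find the $K$ shortest hyperpaths in an acyclic hypergraph in $O(n\kappa K)$ time, by a method that needs only monotonicity. Nielsen, Pretolani, and Andersen [15] remove the factor $n$ with two reoptimization formulas for end-trees, one for value and one for distance. Huang and Chiang [11] rank *derivation trees* quickly for all monotone functions. That is a different problem, since a derivation may use different hyperarcs at different occurrences of the same node.

It is natural to ask whether the two formulas in [15] are instances of a general method. To our knowledge this has not been considered. In this paper we settle the question, up to a logarithmic factor, for real weights and finite families of continuous semialgebraic tail functions. The saving is possible for three kinds of families: affine functions, minima of one-variable functions, and maxima of one-variable functions. The first kind is covered by [15]. For the other two we give algorithms with $O(\kappa K)$ time and $O(\kappa K\log n)$ expected time, respectively. For all remaining families we prove that computation trees over the reals need $\Omega(n^2)$ steps when $K=2$ and $\kappa=O(n)$. Recomputing every branch is then optimal.

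As an example, consider the tail function

$$F_\lambda(x,y)=\lambda\max\{x,y\}+(1-\lambda)\min\{x,y\},\qquad 0\le\lambda\le1. \tag{1}$$

It gives a value function for $\lambda=1/2$ and the distance function for $\lambda=1$. In between, it is the conditional value at risk of two equally likely outcomes. The second shortest hyperpath takes linear time for $\lambda\in\{0,1/2,1\}$, and quadratic time for every other $\lambda$.

The lower bound uses two known ideas. First, repeated folding creates exponentially many pieces, as in Ben-Tal and Nemirovski [3] and Montúfar, Pascanu, Cho, and Bengio [12]. We show that every family outside the three kinds can fold the plane. Second, a short computation can only recognize a geometrically simple set; see Ben-Or [2] for connected components and Grigoriev [8] for faces of polyhedra. We count corners, adapting to nonconvex sets the argument by which Fawzi and Safey El Din [5] count the vertices of a spectrahedral shadow.

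Section 2 contains the definitions, Section 3 the algorithms, and Section 4 the lower bound and the resulting dichotomy. Section 5 discusses the scope of the result.

## 2 Directed hypergraphs

Let $\mathcal H=(\mathcal V,\mathcal E)$ be a directed hypergraph with $n$ nodes. A hyperarc $e$ has a nonempty ordered *tail* $T(e)$ of distinct nodes and a *head* $h(e)\notin T(e)$. The *size* of $\mathcal H$ is $\kappa=\sum_e(|T(e)|+1)$, and we assume $\kappa\ge n$. We write $BS(v)$ for the set of hyperarcs with head $v$.

Throughout, $\mathcal H$ is acyclic. We fix a *valid ordering* $\prec$, in which each tail node precedes the corresponding head.

### 2.1 Hyperpaths and weighting functions

Fix a source $s$ and a target $t\neq s$. An $s$-$t$ *hyperpath* $\pi$ is obtained by choosing a *predecessor* $p_\pi(t)\in BS(t)$, and then one predecessor $p_\pi(v)\in BS(v)$ for each node $v\ne s$ in the tail of a chosen hyperarc. Nodes with no hyperpath from $s$ are removed beforehand, together with their hyperarcs.

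**Definition 1** A *tail function* is a continuous function $F:\mathbb R^k\to\mathbb R$ that is nondecreasing in each variable. A *family* $\mathcal F$ is a set of tail functions containing the identity on $\mathbb R$. In an *$\mathcal F$-hypergraph*, each hyperarc $e$ has a real weight $w(e)$ and a tail function $F_e\in\mathcal F$ of $|T(e)|$ variables.

A hyperarc whose tail function is the identity is called an *arc*. The node weights in $\pi$ are given by $W_\pi(s)=0$ and

$$W_\pi(v)=w(e)+F_e\big(W_\pi(u):u\in T(e)\big),\qquad e=p_\pi(v). \tag{2}$$

The weight of $\pi$ is $W_\pi(t)$. Hyperpaths are ranked in nondecreasing order of weight, with ties broken arbitrarily.

By monotonicity, one pass in the valid ordering gives a *shortest hypertree* [6]. It consists of predecessors $p(v)$ that simultaneously give every node $v$ its minimum weight $W(v)$.

### 2.2 Separable tail functions

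**Definition 2** A tail function is *max-separable* if $F(x)=\max_j g_j(x_j)$ for nondecreasing functions $g_j:\mathbb R\to\mathbb R\cup\{-\infty\}$. It is *min-separable* if $F(x)=\min_j g_j(x_j)$ for nondecreasing functions $g_j:\mathbb R\to\mathbb R\cup\{+\infty\}$.

The two notions are exchanged by replacing $F(x)$ with $-F(-x)$. Let $x\vee x'$ denote the componentwise maximum.

**Lemma 1** *A tail function $F$ is max-separable if and only if $F(x\vee x')=\max\{F(x),F(x')\}$ whenever $x$ and $x'$ differ in at most two coordinates. In that case one may take*

$$g_j(x_j)=\lim_{L\to\infty}F(-L,\dots,-L,x_j,-L,\dots,-L), \tag{3}$$

*and then every set $\{x_j:g_j(x_j)<z\}$ is open.*

**Proof** The condition is clearly necessary. Assume that it holds. We claim that, for $z\le x$,

$$F(x)=\max_j F(z_1,\dots,z_{j-1},x_j,z_{j+1},\dots,z_k).$$

If $x$ and $z$ differ in at most one coordinate, this follows from monotonicity. Otherwise choose two coordinates in which they differ. Obtain $x'$ from $x$ by lowering the first to its value in $z$, and obtain $x''$ by lowering the second. Then $F(x)=\max\{F(x'),F(x'')\}$, and the claim follows by induction on the number of differing coordinates.

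Taking $z=(-L,\dots,-L)$ and $L\to\infty$ gives $F=\max_j g_j$. The sets in question are open because $g_j$ is an infimum of continuous functions. ■

**Definition 3** A family is *mixed* if it contains a function that is not affine, a function that is not max-separable, and a function that is not min-separable. These functions need not be distinct.

### 2.3 The model of computation

A function is *semialgebraic* if its graph is a finite union of sets, each defined by finitely many polynomial equations and strict inequalities. We use the following standard facts (see Bochnak, Coste, and Roy [4]).

- Functions defined from semialgebraic functions by first-order formulas are semialgebraic.
- A semialgebraic function on $\mathbb R^k$ is analytic outside a closed semialgebraic set of dimension less than $k$.
- A one-dimensional semialgebraic set is a single analytic arc near all but finitely many of its points.

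As in [15], time is the number of operations on real numbers. Fix any finite set $\mathcal S$ of semialgebraic functions, for instance the arithmetic operations and the members of $\mathcal F$. A step of a *computation tree* over $\mathcal S$ does one of the following:

1. It applies a member of $\mathcal S$ to inputs, earlier results or arbitrary real constants.
2. It branches on the sign of an input or an earlier result.
3. It branches on a coin flip.

Every run that stops must give the correct answer. The *time* of the tree is the supremum, over all inputs, of the expected number of steps. In the lower bound the input is the vector of hyperarc weights, and the tree may depend on the rest of the hypergraph in any way.

## 3 Finding the K shortest hyperpaths

### 3.1 End-trees and branching

We recall the branching operation of [13, 15] in the form needed here. For a node $u\ne s$ of a hyperpath, the predecessors of the nodes following $u$ form an *end-tree* $\eta$. These nodes are its *inner nodes*, and its other nodes are its *leaves*. The last leaf is $u$. If $u=t$, then $\eta$ consists of $t$ alone.

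A *subproblem* $(\eta,u,D)$, where $D\subseteq BS(u)$, is the set of hyperpaths that contain $\eta$ and no hyperarc of $D$. Initially $u=t$ and $D=\emptyset$. Put

$$L(e)=w(e)+F_e\big(W(v):v\in T(e)\big).$$

A shortest hyperpath $\pi$ of a nonempty subproblem uses $\eta$, a hyperarc of $BS(u)\setminus D$ that minimizes $L$, and $p(v)$ at its remaining nodes. Indeed, this gives every leaf its least possible weight.

Let $s\prec u_1\prec\dots\prec u_q=u$ be the nodes of $\pi$ up to $u$. The other hyperpaths of the subproblem are partitioned into the *branches* $(\eta^i,u_i,D_i)$, $i=1,\dots,q$. Here $\eta^i$ is the end-tree of $\pi$ at $u_i$, $D_q=D\cup\{p_\pi(u)\}$, and $D_i=\{p_\pi(u_i)\}$ for $i<q$. Empty branches are discarded. For the others let

$$b_i=\min\{L(e):e\in BS(u_i)\setminus D_i\}\ \ge\ W_\pi(u_i).$$

All the $b_i$ are found in $O(\kappa)$ time. Let $W^i(v)$ be the weight of $v$ when $\pi$ is evaluated by (2) with the weight of $u_i$ replaced by $b_i$. Then $W^i(t)$ is the minimum weight in branch $i$.

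The formulas in [15] give all the numbers $W^i(t)$ at once. Less is needed. In the *best branch problem* we are given $\pi$ and a nonempty set $I$ of its branches, and we seek $i\in I$ minimizing $W^i(t)$. The next lemma is a standard device in ranking algorithms, cf. Hamacher and Queyranne [9].

**Lemma 2** *Assume that each $F_e$ can be evaluated in $O(|T(e)|)$ time. If the best branch problem can be solved in (expected) time $\tau\ge\kappa$, then the $K$ shortest hyperpaths can be found in (expected) time $O(\tau K)$.*

**Proof** With each hyperpath already output, store the set $I$ of its unused branches. These branches partition the hyperpaths not yet output. Keep the best branch of each nonempty set $I$ in a heap.

An iteration removes the minimum from the heap and from its set $I$, and outputs the shortest hyperpath of that branch. It then solves at most two best branch problems, one for the reduced set and one for the new hyperpath. The other work is $O(\kappa)$. This includes the heap operations, since there are at most $2^\kappa$ hyperpaths. ■

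### 3.2 Reoptimization for separable functions

If $F_e$ is separable and $v\in T(e)$, write $G_{v,e}(x)=w(e)+g(x)$, where $g$ is the component of $F_e$ that belongs to $v$.

**Theorem 1** *If all tail functions are min-separable, with components that can be evaluated in constant time, then the $K$ shortest hyperpaths can be found in $O(\kappa K)$ time.*

**Proof** We solve the best branch problem in one forward pass. For a node $v$ of $\pi$ put

$$M(v)=\min\{W^i(v):i\in I,\ u_i\prec v\},$$

with $M(v)=+\infty$ if there is no such $i$. Suppose there is one, and let $e=p_\pi(v)$. Nondecreasing functions commute with finite minima, so

$$M(v)=\min_{y\in T(e)}G_{y,e}\Big(\min\{W^i(y):i\in I,\ u_i\prec v\}\Big).$$

Split the inner minimum according to the position of $u_i$ relative to $y$. It is the least of

1. $M(y)$;
2. $b_i$, if $y=u_i$ for some $i\in I$;
3. $W_\pi(y)$, if $y\prec u_i\prec v$ for some $i\in I$.

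For the third item it suffices to inspect the last $u_i\prec v$ with $i\in I$. Hence all labels $M(v)$, each with an index attaining it, are found in $O(\kappa)$ time. The best branch has weight $M(t)$, or $\min\{M(t),b_q\}$ if $u_q=t$ and $q\in I$. Now apply Lemma 2. ■

For max-separable functions we use the components (3) and their *threshold functions*

$$G^-_{v,e}(z)=\inf\{x\in\mathbb R:G_{v,e}(x)\ge z\}\in[-\infty,+\infty].$$

By Lemma 1, for real $x$ we have

$$G_{v,e}(x)<z\iff x<G^-_{v,e}(z). \tag{4}$$

Given $\theta>W_\pi(t)$, define *deadlines* backwards along $\pi$ by

$$d(t)=\theta,\qquad d(v)=\min\big\{G^-_{v,e}(d(h(e))):e\text{ in }\pi,\ v\in T(e)\big\}. \tag{5}$$

**Lemma 3** *If all tail functions are max-separable, then $W^i(t)<\theta$ if and only if $b_i<d(u_i)$.*

**Proof** We have $G_{v,e}(W_\pi(v))\le W_\pi(h(e))$ for all $e$ in $\pi$ and $v\in T(e)$. Backward induction and (4) give $W_\pi(v)<d(v)$ for all $v$, and in particular for $s$.

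Suppose $b_i<d(u_i)$, and let $v\notin\{s,u_i\}$. If $W^i(y)<d(y)$ for every $y\in T(p_\pi(v))$, then $W^i(v)<d(v)$ by (4) and (5). Forward induction gives $W^i(t)<\theta$.

Suppose $b_i\ge d(u_i)$. Let $v\ne t$ be a node, equal to or following $u_i$, with $W^i(v)\ge d(v)$. If $e$ attains the minimum in (5), then $W^i(h(e))\ge G_{v,e}(W^i(v))\ge d(h(e))$. Starting at $u_i$ and repeating this step, we reach $t$. ■

```
1  procedure BestBranch(π, I)
2     repeat
3        choose i ∈ I uniformly at random;  θ := W^i(t);
4        if (θ = W_π(t)) then return i;
5        compute the deadlines d by (5);
6        I := { j ∈ I : b_j < d(u_j) };
7     until (I = ∅);
8     return i;
9  end procedure
```

Figure 1: The best branch problem for max-separable tail functions.

**Theorem 2** *If all tail functions are max-separable, with components and threshold functions that can be evaluated in constant time, then the $K$ shortest hyperpaths can be found in $O(\kappa K\log n)$ expected time.*

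**Proof** Use the procedure in Figure 1. No branch has weight below $W_\pi(t)$, and by Lemma 3 line 6 keeps exactly the branches better than $i$. Hence the procedure is correct. A round takes $O(\kappa)$ time and, with probability at least $1/2$, removes at least half of $I$. Now apply Lemma 2. ■

## 4 A lower bound for mixed families

### 4.1 Corners

**Definition 4** A point $v\in A\subseteq\mathbb R^N$ is a *corner* of $A$ if there are $\ell\in\mathbb R^N$ and $\rho>0$ such that $\ell\cdot(x-v)\ge|x-v|$ for all $x\in A$ with $|x-v|\le\rho$.

Here $|\cdot|$ is the Euclidean norm. A corner of $A$ is a corner of every subset of $A$ containing it. An $r$-tuple of corners of $A$ is a corner of $A^r$.

Call a point *regular* for a map $\mathbb R^2\to\mathbb R^2$ if the map is $C^1$ near the point and has an invertible Jacobian there. A regular zero $v$ of $(X,Y)$ is a corner of $\{X\ge0,\,Y\ge0\}$. Indeed, for some $c>0$ and all $x$ in this set near $v$,

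$$(\nabla X(v)+\nabla Y(v))\cdot(x-v)=|X(x)|+|Y(x)|+o(|x-v|)\ge c\,|x-v|.$$

We need three facts from Heintz [10], where the degree of a complex affine variety is the sum of the degrees of its irreducible components.

- A variety defined by $k$ equations of degree at most $d$ has degree at most $d^k$.
- The Zariski closure of a linear image of a variety has no larger degree.
- A proper subvariety of affine space of degree at most $E$ lies in the zero set of a nonzero polynomial of degree at most $E$.

**Lemma 4** *Let $Q$ be a nonnegative real polynomial of degree at most $d$, where $d\ge2$, in the variables $y=(x,z)\in\mathbb R^N\times\mathbb R^{M-N}$. Then $C=\{x:Q(x,z)=0\text{ for some }z\}$ has at most $d^{M+1}$ corners.*

**Proof** As in [5], we construct a polynomial with one linear factor for each corner. For $\varepsilon,\mu>0$ put $P(y)=\varepsilon|y|^2+\mu Q(y)$. Consider the complex solutions $(y,\ell,c)$ of the $M+1$ equations

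$$\nabla P(y)+(\ell,0)=0,\qquad c=\ell\cdot x+P(y). \tag{6}$$

For fixed $\ell$, the values of $c$ that occur are the critical values of a polynomial, and so are finite in number. The projection of the solution set to the variables $(\ell,c)$ therefore has dimension at most $N$. By the facts above, a nonzero polynomial $\Delta_{\varepsilon,\mu}(\ell,c)$ of degree at most $d^{M+1}$ vanishes on it.

Scale its coefficient vector to length one. Let $\Delta_\varepsilon$ be a limit point of $\Delta_{\varepsilon,\mu}$ as $\mu\to\infty$, and let $\Delta$ be a limit point of $\Delta_\varepsilon$ as $\varepsilon\to0$. Then $\Delta\neq0$ and $\deg\Delta\le d^{M+1}$.

Let $v$ be a corner of $C$, with vector $\ell_0$ and radius $\rho$, and let $y_v=(v,z_v)$ be a zero of $Q$. Fix a real $\ell$ with $|\ell-\ell_0|<1/2$. In the cylinder $Z=\{y:|x-v|\le\rho\}$, every zero of $Q$ satisfies

$$\ell\cdot(x-v)\ge|x-v|/2. \tag{7}$$

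Let $c_\varepsilon$ be the minimum of $\ell\cdot x+\varepsilon|y|^2$ over these zeros. Let $c_{\varepsilon,\mu}$ be the minimum of $\ell\cdot x+P(y)$ over $Z$, attained at $y_{\varepsilon,\mu}$. Then

$$\ell\cdot v\le c_\varepsilon\le\ell\cdot v+\varepsilon|y_v|^2,\qquad c_{\varepsilon,\mu}\le c_\varepsilon. \tag{8}$$

Fix $\varepsilon$ with $\varepsilon|y_v|^2<\rho/2$ and let $\mu\to\infty$. By (8), the points $y_{\varepsilon,\mu}$ stay bounded and $Q(y_{\varepsilon,\mu})\to0$. Each of their limit points is thus a zero of $Q$ in $Z$ attaining $c_\varepsilon$, and $c_{\varepsilon,\mu}\to c_\varepsilon$. By (7) and (8), such a limit point has $|x-v|<\rho$.

For large $\mu$ the minimizer $y_{\varepsilon,\mu}$ is therefore interior to $Z$. It satisfies (6), so $\Delta_{\varepsilon,\mu}(\ell,c_{\varepsilon,\mu})=0$. Passing to the two limits gives first $\Delta_\varepsilon(\ell,c_\varepsilon)=0$ and then $\Delta(\ell,\ell\cdot v)=0$.

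This holds for an open set of real vectors $\ell$, and hence identically. Thus $c-\ell\cdot v$ divides $\Delta$. Different corners give non-proportional factors, which proves the bound. ■

**Theorem 3** *If a computation tree over $\mathcal S$ decides membership in $A\subseteq\mathbb R^N$ in time $\tau$, then $A$ has at most $2^{O(N+\tau)}$ corners. The implied constant depends only on $\mathcal S$.*

**Proof** Every point of $A$ has an accepting run of at most $\tau$ steps. There are at most $3^\tau$ such paths in the tree, and only points of $A$ can follow them.

We describe a path as in [2], with a new variable for each computed value. The graph of each operation is a finite union of sets given by polynomial conditions $R=0$ and $R>0$. Choose one of these sets for each operation on the path, which can be done in $2^{O(\tau)}$ ways. Add the sign conditions of the path. Replace each condition $R>0$ by $Rz^2-1=0$ with a new variable $z$, and let $Q$ be the sum of the squares of all left-hand sides.

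Then $Q$ has $N+O(\tau)$ variables, and its degree is bounded in terms of $\mathcal S$. Hence $A$ is a union of $2^{O(\tau)}$ sets as in Lemma 4. Every corner of $A$ is a corner of one of them. ■

### 4.2 Merges and folds

In this subsection and the next, $\mathcal F$ is a finite mixed family of semialgebraic functions.

A *derived function* is built from variables, real constants and members of $\mathcal F$, using composition and addition of constants. It is continuous, nondecreasing and semialgebraic. It can be realized by a *gadget*, that is, a piece of an $\mathcal F$-hypergraph in which each new node has exactly one entering hyperarc. Arcs add constants, arcs from $s$ create constants, and arcs of weight zero copy a node that is needed twice in a tail.

If $G$ is derived, so is $G(x+a)-G(a)$. We call this function $G$ *recentred at* $a$.

**Definition 5** A *merge* is a derived function $B(x,y)$ with $B(0,0)=0$ such that $B(x,0)$ and $B(0,x)$ have finite positive right derivatives at $x=0$.

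A *fold* is a map $\Phi:\mathbb R^2\to\mathbb R^2$ with derived components such that, for every $\varepsilon>0$, there are regular points $a\ne a'$ with $|a-a'|<\varepsilon$ and $\Phi(a)=\Phi(a')$.

For example, if the mean and the maximum are available, then $\big((x+y)/2,\ \max\{x,y\}\big)$ is a fold.

**Lemma 5** *There is a derived function $\psi$ of one variable that is not affine.*

**Proof** Otherwise each $F\in\mathcal F$ is affine in each variable separately, and so is a polynomial of degree at most one in each variable. Its partial derivatives are polynomials of the same kind. They are nonnegative on all of $\mathbb R^k$, and hence constant. Thus every $F\in\mathcal F$ is affine, a contradiction. ■

Call $\mathcal F$ *summing* if some derived function of two variables is analytic near some point and has both partial derivatives positive there.

**Lemma 6** *If $\mathcal F$ is summing, then it has a merge and a fold.*

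**Proof** Let $S$ be such a function, recentred at such a point. It is a merge. Put $\alpha=S_x(0,0)$, $\beta=S_y(0,0)$ and $\rho=\alpha/\beta$. Near the origin, the set $S=0$ is an analytic curve $y=\varphi(x)$ with $\varphi(0)=0$ and $\varphi'(0)=-\rho$.

Let $\psi_a$ be $\psi$ recentred at $a$, and put

$$\Phi(x,y)=\big(S(x,y),\ S(\psi_a(x),\psi_a(y))\big),\qquad q(x)=S\big(\psi_a(x),\psi_a(\varphi(x))\big).$$

We choose $a$ so that $q'$ is nonzero and of opposite signs just to the left and just to the right of $0$.

If $\psi$ is piecewise affine, let $a$ be a breakpoint, with left and right slopes $\lambda_-\ne\lambda_+$. Then $q'(0+)=\alpha(\lambda_+-\lambda_-)=-q'(0-)$, as required.

Otherwise $\psi$ is analytic with $\psi''\neq0$ on an open interval $J$. Since $\psi'$ is nonnegative and strictly monotone on $J$, it is positive there. Let $a\in J$ and $\lambda=\psi'(a)$. Then $q'(0)=\lambda(\alpha-\beta\rho)=0$. Differentiating $S(x,\varphi(x))=0$ twice shows that the Hessian form of $S$ at the origin takes the value $-\beta\varphi''(0)$ on $(1,-\rho)$. Hence

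$$\begin{aligned}q''(0)&=-\lambda^2\beta\varphi''(0)+\alpha\psi''(a)+\beta\big(\rho^2\psi''(a)+\lambda\varphi''(0)\big)\\&=(\alpha+\beta\rho^2)\big(\psi''(a)-\theta\lambda(\lambda-1)\big),\end{aligned}\tag{9}$$

where $\theta=\beta\varphi''(0)/(\alpha+\beta\rho^2)$ does not depend on $a$.

Suppose that (9) vanishes for all $a\in J$. Then $z=1-1/\psi'$ satisfies $z'=\theta z$ and $z'\ne0$ on $J$. So $z$ is a nonconstant exponential function, which is impossible because $z$ is semialgebraic. We can therefore choose $a$ with $q''(0)\neq0$.

In both cases there are $x<0<x'$, arbitrarily close to $0$, with $q(x)=q(x')$. The map $\Phi$ takes the same value at $(x,\varphi(x))$ and $(x',\varphi(x'))$, and is $C^1$ near both points. At the first point its Jacobian maps $(1,\varphi'(x))$ to $(0,q'(x))\neq0$, and maps $(0,1)$ to a vector with positive first coordinate. This point is thus regular, and so is the second. ■

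**Lemma 7** *If $\mathcal F$ is not summing, then there are derived functions that near the origin equal*

$$\min\{g_1(x),g_2(y)\}\qquad\text{and}\qquad\max\{g_3(x),g_4(y)\},$$

*where each $g_j$ is analytic near $0$, with $g_j(0)=0$ and $g_j'(0)>0$.*

**Proof** Take $F\in\mathcal F$ that is not max-separable. By Lemma 1, fixing all but two of its variables gives a derived function $G$ and numbers $x_0<x_1$, $y_0<y_1$ with

$$\max\{G(x_0,y_1),G(x_1,y_0)\}<G(x_1,y_1).$$

For $c$ strictly between the two sides, let $\gamma(c)=(\xi(c),\zeta(c))$ be the lexicographically smallest point of $[x_0,x_1]\times[y_0,y_1]$ at which $G\ge c$. By monotonicity it is not on the left or the bottom edge. Hence

$$G(\xi(c)-\delta,\zeta(c))<c\quad\text{and}\quad G(\xi(c),\zeta(c)-\delta)<c\qquad\text{for all }\delta>0. \tag{10}$$

By continuity, $G(\gamma(c))=c$.

The map $\gamma$ is semialgebraic and injective. Restrict it to an open interval on which it is analytic and on which each of $\xi'$, $\zeta'$ vanishes either everywhere or nowhere. The function $G$ is analytic outside a closed semialgebraic set of dimension at most one. The union of this set with the image of $\gamma$ is a single arc near all but finitely many of its points.

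We can therefore choose $c_0$ so that $\gamma$ cuts a neighbourhood of $\gamma(c_0)$ into two connected open *sides*, on each of which $G$ is analytic. Since $\mathcal F$ is not summing, $G_xG_y\equiv0$ on each side. By analyticity, on each side either $G_x\equiv0$ or $G_y\equiv0$.

By (10) and continuity, $G$ is not constant on any open segment going left from $\gamma(c_0)$, nor on any going down. If $\xi'\equiv0$, the curve is vertical, and $G_y\equiv0$ on its left side. Then $G$ is constant on the curve near $\gamma(c_0)$, contradicting $G(\gamma(c))=c$. So $\xi'\ne0$, and likewise $\zeta'\ne0$.

A short segment going left now lies in a side with $G_x\not\equiv0$, and a short segment going down lies in a side with $G_y\not\equiv0$. These must be different sides, so the curve has positive slope. Since $G(\gamma(c))$ increases with $c$, we get $\xi',\zeta'>0$.

Thus $G_y\equiv0$ above the curve and $G_x\equiv0$ below it. Near $\gamma(c_0)$, moving vertically or horizontally onto the curve gives $G=\xi^{-1}(x)$ above it and $G=\zeta^{-1}(y)$ below it. That is,

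$$G(x,y)=\min\{\xi^{-1}(x),\zeta^{-1}(y)\}.$$

Recentring at $\gamma(c_0)$ gives the first function. For the second, apply the same argument to the family of functions $-F(-x)$, which is also mixed and not summing. ■

**Theorem 4** *Every finite mixed family of semialgebraic functions has a merge and a fold.*

**Proof** By Lemma 6 we may assume that the family is not summing. The maximum in Lemma 7 is a merge. Let $\Phi$ have the maximum as its first component and the minimum as its second. For small $c>0$, the points

$$\big(g_3^{-1}(c),\ g_2^{-1}(-c)\big)\qquad\text{and}\qquad\big(g_1^{-1}(-c),\ g_4^{-1}(c)\big)$$

are distinct, and both are mapped to $(c,-c)$. Near them $\Phi$ equals $(g_3(x),g_2(y))$ and $(g_4(y),g_1(x))$, respectively, so they are regular. Both tend to the origin as $c\to0$. ■

**Corollary 1** *For every nonempty open set $U\subseteq\mathbb R^2$ and every $r\ge1$ there are derived functions $X,Y$, realized by a gadget of size $O(r)$, such that $(X,Y)$ has at least $2^r$ regular zeros in $U$. The implied constant depends only on $\mathcal F$.*

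**Proof** Start with $\Gamma_0(z)=z-z_0$ for some $z_0\in U$. Suppose that $\Gamma_j$ has $2^j$ regular zeros in $U$. By the inverse function theorem there is $\varepsilon>0$ such that each point of norm less than $\varepsilon$ has at least $2^j$ regular preimages in $U$. Take a fixed fold $\Phi$, with points $a,a'$ for this $\varepsilon$, and put

$$\Gamma_{j+1}(z)=\Phi(\Gamma_j(z)+a)-\Phi(a).$$

The regular preimages of $0$ and of $a'-a$ under $\Gamma_j$ give $2^{j+1}$ regular zeros of $\Gamma_{j+1}$. Each step appends a gadget of constant size. Take $(X,Y)=\Gamma_r$. ■

### 4.3 The hard hypergraphs

A *switch* is a node with two entering arcs. The *off* arc comes from $s$ and has weight $0$. The *on* arc comes from a copy of $s$ and has positive weight. The next lemma lets each of $r$ switches send its own point of the plane to a common pair of nodes.

**Lemma 8** *For every $r\ge2$ there are an open square $U\subset\mathbb R^2$ and a gadget of size $O(r)$, with $r$ switches as inputs and two output nodes, with the following properties.*

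1. *Each switch has a path to both outputs.*
2. *Given $z_1,\dots,z_r\in U$, the weights can be set so that, for every $i$, the outputs have the weights $z_i$ when only switch $i$ is on.*
3. *These weights are computed by $O(r\log r)$ operations from a finite set of semialgebraic functions that does not depend on $r$.*

**Proof** Let $B$ be a merge. Form two identical binary trees of copies of $B$, with $r$ leaves and depth $O(\log r)$. Their roots are the outputs. If switch $i$ has weight $x$, then leaf $i$ of the first tree receives $x$, and leaf $i$ of the second receives $\psi(a_i+x)-\psi(a_i)$. Property 1 is clear. It remains to choose $a_i$ and the weight $\delta_i>0$ of the on arc.

A switch that is off sends $0$ to both trees. If leaf $i$ of a tree receives $x$ and all other leaves receive $0$, then the root has some weight $\chi_i(x)$. Here $\chi_i$ is a composition of $O(\log r)$ functions $\sigma$, each equal to $B(\cdot,0)$ or $B(0,\cdot)$.

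Let $\sigma^*(y)$ be the least $x\ge0$ with $\sigma(x)=y$, or $0$ if there is none. This function is semialgebraic. For small $y>0$ we have $\sigma(\sigma^*(y))=y$, and $\sigma^*(y)/y\to1/\sigma'(0+)$ as $y\downarrow 0$. Composing these functions in reverse order gives $\chi_i^*$ such that $\chi_i(\chi_i^*(y))=y$ for small $y>0$, and $\chi_i^*(y)/y$ has a finite positive limit.

Since $\psi$ is continuous, piecewise analytic and not affine, there are points $a^-,a^+$ of differentiability and numbers $\rho_1,\rho_2$ with

$$0\le\psi'(a^-)<\rho_1<\rho_2<\psi'(a^+).$$

Let $z_i=(x,y)$ lie in the sector $0<x<\varepsilon$, $\rho_1<y/x<\rho_2$. Put $\delta_i=\chi_i^*(x)$ and $\beta_i=\chi_i^*(y)$. As $\varepsilon\to0$ we have $\delta_i\to0$ and $\beta_i/\delta_i=(1+o(1))\,y/x$, uniformly in the sector. So, for a sufficiently small $\varepsilon$ depending on $r$,

$$\psi(a^-+\delta_i)-\psi(a^-)<\beta_i<\psi(a^++\delta_i)-\psi(a^+).$$

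By continuity, some $a$ between $a^-$ and $a^+$ satisfies $\psi(a+\delta_i)-\psi(a)=\beta_i$. Let $a_i$ be the least such $a$. It is a fixed semialgebraic function of $(\delta_i,\beta_i)$.

With only switch $i$ on, the outputs are $(\chi_i(\delta_i),\chi_i(\beta_i))=z_i$. The weights for one switch take $O(\log r)$ operations. Let $U$ be any open square in the sector. ■

**Theorem 5** *Let $\mathcal F$ be a finite mixed family of semialgebraic functions, and let $\mathcal S$ be any finite set of semialgebraic operations. There are acyclic $\mathcal F$-hypergraphs with at most $n$ nodes and size $O(n)$ on which every computation tree over $\mathcal S$ needs time $\Omega(n^2)$ to find the weight of a second shortest hyperpath.*

**Proof** Take $U$ from Lemma 8, and then $X,Y$ from Corollary 1. Form $\mathcal H_X$ by feeding the two outputs of Lemma 8 into the gadget for $X$, whose output is the target $t$. Form $\mathcal H_Y$ in the same way. Both hypergraphs have size $O(r)$.

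Since $X$ is not constant, every switch of $\mathcal H_X$ has a path to $t$. Only switches offer a choice of predecessor, so the hyperpaths correspond to the $2^r$ settings of the switches.

Set the weights for given $z_1,\dots,z_r\in U$. By monotonicity, the setting with all switches off is shortest, and every other setting weighs at least as much as some setting with exactly one switch on. The second shortest weight is therefore $\min_iX(z_i)$. In $\mathcal H_Y$ it is $\min_iY(z_i)$.

Suppose that both weights can be found in time $\tau$, and let

$$A=\{z\in U:X(z)\ge0,\ Y(z)\ge0\}.$$

To decide whether $(z_1,\dots,z_r)\in A^r$, first test that all $z_i$ lie in $U$. Then compute the hyperarc weights, run both trees, and accept if both results are nonnegative. This takes time $2\tau+O(r\log r)$, over a finite set of operations independent of $r$.

The set $A$ has at least $2^r$ corners, so $A^r\subseteq\mathbb R^{2r}$ has at least $2^{r^2}$. Theorem 3 gives $r^2=O(\tau+r\log r)$, that is, $\tau=\Omega(r^2)$. Finally, choose $r$ proportional to $n$. ■

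### 4.4 The dichotomy

We can now state the main result.

**Theorem 6** *Let $\mathcal F$ be a finite family of semialgebraic tail functions. Consider acyclic $\mathcal F$-hypergraphs with real weights, in the model of Section 2.3.*

1. *If all members of $\mathcal F$ are affine, or all are min-separable, then the $K$ shortest hyperpaths can be found in $O(\kappa K)$ time.*
2. *If all members are max-separable, then they can be found in $O(\kappa K\log n)$ expected time.*
3. *In every other case, for each fixed $K\ge2$, the problem has complexity $\Theta(n^2)$ on hypergraphs of size $O(n)$.*

*The upper bounds use a finite set of semialgebraic operations depending on $\mathcal F$. The lower bound holds for every finite set of such operations.*

**Proof** For affine functions, move the constant terms into the hyperarc weights. This gives the value function, and the $O(\kappa K)$ algorithm of [15] applies; its proof does not use the signs of the weights.

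In the separable cases, the components (3), their min-separable counterparts and the threshold functions are semialgebraic, with infinite values signalled separately. Theorems 1 and 2 therefore apply.

In the third case, tails have bounded size, so a hyperpath can be evaluated in $O(n)$ time. The lower bound thus follows from Theorem 5. For the upper bound, evaluate each branch separately. Lemma 2 then gives $O((\kappa+n^2)K)$ time. ■

Call $F$ *translation equivariant* if $F(x_1+c,\dots,x_k+c)=F(x)+c$ for all $c$. Means, maxima, minima and monetary risk measures have this property.

**Corollary 2** *If all members of $\mathcal F$ are translation equivariant, then Theorem 5 holds with nonnegative weights.*

**Proof** Let $s=v_0\prec v_1\prec\cdots$ be the valid ordering, and put $\Lambda=\max_e|w(e)|$. For each hyperarc $e$ with head $v_j$, add $\Lambda$ to $w(e)$. Replace each of its tail nodes $v_i$ by a new node, entered by an arc from $v_i$ of weight $(2(j-i)-1)\Lambda$.

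All weights are now nonnegative, the size is $O(\kappa)$, and the hyperpaths correspond one to one. By induction, the weight of $v_j$ has increased by $2j\Lambda$ in every hyperpath containing it. The transformation takes $O(\kappa)$ operations. ■

The family consisting of the identity, $(x+y)/2$ and $\max\{x,y\}$ is mixed. So the quadratic bound holds, with nonnegative weights, when the two weighting functions of [15] are used in the same hypergraph.

The same is true for the function (1) when $\lambda\notin\{0,1/2,1\}$. Its values at $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ are $0,\lambda,\lambda,1$, which shows that it is not affine, not max-separable and not min-separable.

## 5 Conclusion

We have determined which finite families of continuous semialgebraic tail functions allow hyperpaths in an acyclic hypergraph with real weights to be ranked in nearly linear time per hyperpath. The distance function and its counterpart with minima tolerate nonlinear functions of one variable. Once a sum of two weights is available, no nonlinear function in this class can be added.

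The restriction to semialgebraic functions cannot simply be dropped. The exponential mean $\theta^{-1}\log\sum_ja_je^{\theta x_j}$, with fixed $\theta>0$ and at least two positive coefficients, is neither affine nor separable. Yet the numbers $e^{\theta W(v)}$ satisfy a linear recursion, so [15] applies if exponentials can be evaluated. This is the kind of function excluded after equation (9).

The lower bound counts operations on real numbers, and its instances need high precision. It says nothing about small integer weights or about machines that can round to integers. It also does not grow with $K$, so it excludes $O(\kappa K)$ time only for $K=o(n)$. The complexity of mixed families for large $K$ remains open, as does the need for randomization and for the factor $\log n$ in Theorem 2.
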